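# Testing Quantile Calibration without Smoothness of the Calibration Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autocalibration of a continuously distributed quantile forecast cannot be tested with uniform power unless its calibration curve is restricted. This paper shows that the obstacle can disappear when an interval of quantile levels is assessed jointly. We consider stationary, sufficiently mixing data and continuously differentiable forecast curves that intersect a bounded number of times and whose height and slope satisfy bounded density conditions. Location-scale forecasts in which both parameters vary are the leading example. The conditional distribution of the outcome given the forecasts is unrestricted. We prove that the density-weighted squared calibration error is exactly the expectation of a sum over the points where two independent forecast curves cross. With $P$ observations, this yields multi-horizon tests that detect every calibration error above a constant multiple of $(\log P)^{1/4}/\sqrt P$. The rate is minimax optimal, including the logarithm. With only $K$ levels, some errors of order $K^{-1/2}$ escape detection at any sample size. For location-scale forecasts on an equally spaced grid, this limit is attained up to a factor $\log K$.

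## 1 Introduction

Central banks, risk managers and growth-at-risk researchers publish forecasts at many quantile levels and horizons, and their models typically deliver a whole quantile curve. A basic requirement is autocalibration: given the forecast at level $\tau$, the outcome should fall below it with probability $\tau$. Fosten, Gutknecht and Pohle (2024) test this over finitely many levels and horizons with linear Mincer-Zarnowitz (MZ) quantile regressions. They close by proposing the study of quantile calibration, which is autocalibration at all levels.

A linear regression cannot see every violation. For instance, the population forecast from a linear quantile regression with an intercept has MZ coefficients $(0,1)$ however badly the model is specified, because no affine correction can lower its loss. A nonparametric test meets a different barrier. The calibration curve, which gives the hit probability as a function of the forecast, may oscillate on a scale finer than the sample resolves. Existing power guarantees therefore assume that this curve is smooth, or measure miscalibration in a weaker metric.

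The main result of this paper is that neither concession is needed once an interval of levels is tested. At a fixed level, two dates almost never share the same forecast. Their forecast *curves*, however, cross with positive probability, and at the crossing level the two forecasts coincide exactly. We multiply the two centred hits at that level and divide by the absolute difference in slopes. For independent dates, the expectation is exactly the density-weighted squared calibration error integrated over levels. There is no bandwidth and no smoothing bias.

The resulting tests detect all calibration errors above a constant multiple of

$$r_P=\frac{(\log P)^{1/4}}{\sqrt P},$$

and we show that no test improves on this order. The results require stationarity and mixing. They also require differentiable forecast curves with boundedly many intersections and with bounded densities of height and slope. Apart from stationarity and mixing, these conditions concern the forecasts alone. Under geometric mixing we also give a studentised test that needs no knowledge of the constants in the assumptions.

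There are two extensions. The first gives, for bounded forecasts, an upper confidence bound on the expected calibration error, so that calibration can be certified as well as rejected. The second treats location-scale forecasts reported at $K$ equally spaced levels. For large samples, the smallest uniformly detectable error then lies between the orders $K^{-1/2}$ and $K^{-1/2}\log K$.

The paper connects several lines of work. Quantile MZ tests go back to Gaglianone et al. (2011). Gneiting and Resin (2023) place quantile calibration in a hierarchy of calibration notions, and Bröcker (2022) gives cumulative-sum tests at a single level. For binary probability forecasts, Lee et al. (2023) prove that uniform power is impossible without smoothness and obtain the optimal rate $P^{-2s/(4s+1)}$ under Hölder smoothness $s$. Related impossibility results appear in Gupta et al. (2020), Rossellini et al. (2025) and Chatterjee and Barber (2026). Widmann et al. (2019) estimate a kernel-smoothed error without bias. In specification testing, Lavergne and Patilea (2012) average kernel statistics over projections of the regressors.

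That averaging over directions creates regularity is a classical idea, found in projection theorems (Kaufman, 1968) and averaging lemmas (Golse et al., 1988). Our identity is of Kac-Rice type (Azaïs and Wschebor, 2009). The studentisation follows Kim and Ramdas (2024), and the lower bounds use the mixture method (Ingster and Suslina, 2003). To our knowledge, the crossing estimator, the smoothness-free optimal rate and the resolution limit in $K$ are new.

Section 2 defines the calibration errors and shows what finitely many levels cannot achieve. Section 3 develops the crossing test. Section 4 gives the extensions and Section 5 concludes. All proofs are in the appendix.

## 2 Quantile Calibration

Let $\mathcal T=[\tau_-,\tau_+]\subset(0,1)$ with $\tau_-<\tau_+$. Write $q_{t,h}(\tau)$ for the $h$-step ahead forecast of the $\tau$-quantile of $y_t$, where $h=1,\dots,H$. We observe the strictly stationary sequence

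$$W_t=(y_t,q_{t,1},\dots,q_{t,H}),\qquad t=1,\dots,P.$$

The forecasts are evaluated as issued, so the method that produced them need not be known. The centred hit and the conditional coverage error are

$$\psi_{t,h}(\tau)=1\{y_t\le q_{t,h}(\tau)\}-\tau,\qquad c_h(\tau,v)=\mathrm E[\psi_{t,h}(\tau)\mid q_{t,h}(\tau)=v].$$

Autocalibration at $(\tau,h)$ means that $c_h(\tau,q_{t,h}(\tau))=0$ almost surely. When $q_{t,h}(\tau)$ has a density $f_h(\tau,\cdot)$, set $g_h=c_hf_h$, taking jointly measurable versions.

**Definition 1 (Calibration errors).** The expected calibration error and the density-weighted squared calibration error are

$$\mathrm{ECE}=\frac1H\sum_{h=1}^H\int_{\mathcal T}\mathrm E|c_h(\tau,q_{t,h}(\tau))|\,d\tau,\qquad D=\frac1H\sum_{h=1}^H\int_{\mathcal T}\int_{\mathbb R} g_h(\tau,v)^2\,dv\,d\tau .$$

For levels $\tau_1<\dots<\tau_K$ in $\mathcal T$, define $\mathrm{ECE}_K$ and $D_K$ by replacing the integral over $\tau$ with the average over these levels.

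Neither measure smooths $c_h$, so rapid oscillations count in full. If all forecasts at levels in $\mathcal T$ lie in an interval of length $L$, the Cauchy-Schwarz inequality gives

$$\mathrm{ECE}\le\sqrt{LD},\qquad \mathrm{ECE}_K\le\sqrt{LD_K}.\tag{1}$$

For the negative results, fix the law $\Lambda$ of a continuous, strictly increasing random curve $q:(0,1)\to\mathbb R$. Let $\mathcal I(\Lambda)$ contain all laws under which the $W_t$ are i.i.d. and $q_{t,1}=\dots=q_{t,H}=q_t\sim\Lambda$. Let $\Pr_0$ be the member with $y_t=q_t(U_t)$, where $U_t$ is uniform on $(0,1)$ and independent of $q_t$. If $q_t$ is revealed $H$ periods ahead, the forecasts are fully optimal under $\Pr_0$.

**Theorem 1.** *Fix any sample size and any test with rejection probability at most $\alpha$ under $\Pr_0$. Put $\omega=\min_{\tau\in\mathcal T}\tau(1-\tau)$.*

*(i) Suppose each $q(\tau_k)$ has a continuous distribution. Then the infimum of the power over laws in $\mathcal I(\Lambda)$ with $\mathrm{ECE}_K\ge\omega/(2\sqrt K)$ is at most $\alpha$.*

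*(ii) Suppose that, for every $\tau\in\mathcal T$, $q(\tau)$ is a strictly monotone function of the same continuously distributed scalar. Then the infimum of the power over laws in $\mathcal I(\Lambda)$ with $\mathrm{ECE}\ge\int_{\mathcal T}\tau(1-\tau)\,d\tau$ is at most $\alpha$.*

For $K=1$, part (i) is the quantile version of the known impossibility result. Part (ii) shows that additional levels do not help when forecasts move in one dimension only, as pure location forecasts do. We now show that a second dimension of variation is enough.

## 3 Quantile Crossing Test

### 3.1 Null Hypothesis and Crossing Points

We test

$$H_0:D=0\qquad\text{against}\qquad H_1:D>0.$$

The null is autocalibration at every horizon and almost every level in $\mathcal T$. It does not require the hits to be serially uncorrelated.

Take two observations $W$ and $\tilde W$. Let $\mathcal X_h$ be the set of interior levels at which $q_h(\tau)=\tilde q_h(\tau)$ and $q_h'(\tau)\ne\tilde q_h'(\tau)$, where primes denote derivatives in $\tau$. These are crossings between the curves of different dates; each curve is itself monotone. Define

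$$\kappa(W,\tilde W)=\frac1H\sum_{h=1}^H\sum_{\tau\in\mathcal X_h}\frac{\psi_h(\tau)\,\tilde\psi_h(\tau)}{|q_h'(\tau)-\tilde q_h'(\tau)|}.\tag{2}$$

Location-scale forecasts $q(\tau)=\mu+\sigma z(\tau)$ have at most one crossing per horizon. It solves $z(\tau)=(\tilde\mu-\mu)/(\sigma-\tilde\sigma)$, and the denominator in (2) is $|\sigma-\tilde\sigma|z'(\tau)$.

### 3.2 Test Statistic and Critical Value

With $m=\lfloor P/3\rfloor$, we estimate $D$ by pairing early dates with late ones:

$$\widehat D=\frac1{m^2}\sum_{s=1}^m\ \sum_{t=P-m+1}^P\kappa(W_s,W_t).\tag{3}$$

For a studentised version, put $\ell=\lceil(\log P)^2\rceil$, $n=\ell^2$ and $J=\lfloor P/(2n+2\ell)\rfloor$. Form $2J$ successive blocks $B_1,\dots,B_{2J}$ of $n$ consecutive dates, leaving $\ell$ dates between neighbouring blocks. Let

$$S_j=\sum_{s\in B_1\cup\dots\cup B_J}\ \sum_{t\in B_{J+j}}\kappa(W_s,W_t),\qquad j=1,\dots,J.$$

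Fix $\alpha\in(0,1/2)$ and any $\lambda>0$. Reject $H_0$ when

$$\sum_{j=1}^JS_j>\Phi^{-1}(1-\alpha)\Big(\sum_{j=1}^JS_j^2\Big)^{1/2}+\lambda P\sqrt{\log P},\tag{4}$$

where $\Phi$ is the standard normal distribution function. The constant $\lambda$ may be arbitrarily small. Its role is to dispense with a lower bound on the variance.

### 3.3 Assumptions and Asymptotic Validity

**A1:** $\{W_t\}$ is strictly stationary and $\beta$-mixing, with $\sum_{j\ge1}\beta(j)^{1/2}\le\Gamma$.

**A2:** For each $h$, the forecast curves belong to a family of non-decreasing, continuously differentiable functions on $\mathcal T$. For any two members $q,\tilde q$ and any $u\in\mathbb R$, at most $N$ levels satisfy both $\tilde q(\tau)-q(\tau)=u$ and $\tilde q'(\tau)\ne q'(\tau)$.

**A3:** For each $h$ and $\tau\in\mathcal T$, both $q_{t,h}(\tau)$ and the pair $(q_{t,h}(\tau),q_{t,h}'(\tau))$ have Lebesgue densities bounded by $M$.

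A1 holds if $\beta(j)=O(j^{-a})$ for some $a>2$. A2 and A3 involve only the forecasts, and A3 excludes the one-dimensional variation of Theorem 1(ii).

Location-scale forecasts satisfy A2 with $N=1$ if $z'$ is continuous and positive. They then satisfy A3 if $(\mu,\sigma)$ has a bounded density $p$ with $\int\sup_\mu p(\mu,\sigma)\,d\sigma<\infty$. Monotone linear quantile forecasts $a(\tau)+b(\tau)^\top X$ with polynomial coefficient curves are also covered. It suffices that $X$ is bounded with a bounded density and that $b(\tau)$ and $b'(\tau)$ are linearly independent throughout $\mathcal T$.

**Theorem 2 (Crossing identity).** *Assume A2 and A3, and let $W,\tilde W$ be independent copies of $W_t$. Then $\mathrm E|\kappa(W,\tilde W)|\le M$ and*

$$\mathrm E\,\kappa(W,\tilde W)=D.$$

*In particular, $\widehat D$ is unbiased when the observations are independent.*

Nearly tangent curves receive large weights in (2). The resulting heavy tail costs only a logarithmic factor. Write $x_+=\max(x,0)$.

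**Theorem 3.** *Assume A1 to A3. For each $\delta>0$ there are $C$ and $P_0$, depending only on $(\delta,\Gamma,N,M)$, such that for $P\ge P_0$, with probability at least $1-\delta$,*

$$|\widehat D-D|\le C\Big(\sqrt{D/P}+r_P^2\Big)\qquad\text{and}\qquad\Big|\sqrt{\widehat D_+}-\sqrt D\Big|\le Cr_P .$$

*Hence rejecting when $\sqrt{\widehat D_+}>Cr_P$ gives size at most $\delta$, and power at least $1-\delta$ whenever $\sqrt D>2Cr_P$.*

The studentised test attains the same rate without using these constants.

**Theorem 4.** *Fix $N$, $M$, $B<\infty$ and $\rho\in(0,1)$. Let $\mathcal P$ contain all stationary laws that satisfy A2, A3 and $\beta(j)\le B\rho^j$. Then test (4) satisfies*

$$\limsup_{P\to\infty}\ \sup_{\mathcal P:\,D=0}\Pr(\text{reject})\le\alpha .$$

*Moreover, for each $\delta>0$ there is $C$ such that*

$$\liminf_{P\to\infty}\ \inf_{\mathcal P:\,\sqrt D\ge Cr_P}\Pr(\text{reject})\ge1-\delta .$$

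For forecasts in a fixed bounded interval, (1) shows that both tests also detect every alternative whose ECE exceeds a constant multiple of $r_P$.

### 3.4 Optimality

The logarithm is unavoidable, even with independent data, a known forecast distribution and the smaller null of full optimality.

**Theorem 5.** *Let $\Lambda$ be the law of $\mu+\sigma z(\cdot)$, where $z$ is continuous and strictly increasing on $(0,1)$ and $\sigma>0$. Suppose $(\mu,\sigma)$ has a density bounded away from zero on some square. For any $\alpha\in(0,1)$ and $\delta>0$ there is $c>0$ with the following property for all large $P$. Every test with rejection probability at most $\alpha$ under $\Pr_0$ has power at most $\alpha+\delta$ against some law in $\mathcal I(\Lambda)$ with*

$$\min\big(\mathrm{ECE},\sqrt D\big)\ge c\,r_P .$$

If $\Lambda$ satisfies A2 and A3, every law in $\mathcal I(\Lambda)$ satisfies A1 to A3. Thus $r_P$ is the minimax separation rate in $\sqrt D$ over any class given by A1 to A3 that contains such a design. With forecasts confined to a bounded interval, it is also the minimax rate in ECE.

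## 4 Extensions

### 4.1 Certifying Calibration

A failure to reject does not show that forecasts are nearly calibrated, but Theorem 3 can. A recalibration replaces $q_{t,h}(\tau)$ by $q_{t,h}(\tau)+d_h(\tau,q_{t,h}(\tau))$, where the $d_h$ are bounded and measurable. Its gain is the expected reduction in tick loss, integrated over $\mathcal T$ and averaged over horizons.

**Corollary 1.** *In the setting of Theorem 3, suppose the forecasts lie in an interval of length $L$, and put $\widehat E=\sqrt L\big(\sqrt{\widehat D_+}+Cr_P\big)$. With probability at least $1-\delta$, the following hold together:*

*(i) $\mathrm{ECE}\le\widehat E$;*

*(ii) every recalibration has gain at most $\widehat E\,\max_h\|d_h\|_\infty$;*

*(iii) $\widehat E\le2C\sqrt L\,r_P$ if $H_0$ is true.*

The bound covers discontinuous and non-monotone recalibrations. Computing it requires values for $\Gamma$, $N$ and $M$.

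### 4.2 Finitely Many Quantile Levels

Suppose only the levels $\tau_k=\tau_-+k(\tau_+-\tau_-)/K$, $k=1,\dots,K$, are reported. Define $\widehat D_K$ as in (3), with $\kappa$ replaced by

$$\kappa_K(W,\tilde W)=\frac1H\sum_{h=1}^H\sum_{k=1}^K\psi_h(\tau_k)\tilde\psi_h(\tau_k)\,1\big\{\lfloor Kq_h(\tau_k)\rfloor=\lfloor K\tilde q_h(\tau_k)\rfloor\big\}.$$

**A4:** $q_{t,h}(\tau)=\mu_{t,h}+\sigma_{t,h}z_h(\tau)$, where $0<\sigma_{t,h}\le\bar\sigma$, $z_h'\ge z_0>0$ on $\mathcal T$, and $(\mu_{t,h},\sigma_{t,h})$ has a density bounded by $M$.

**Theorem 6.** *Assume A1 and A4. For each $\delta>0$ there are $C$ and $P_0$, depending only on $(\delta,\Gamma,M,\bar\sigma,z_0,\mathcal T)$, such that for $K\ge2$ and $P\ge P_0$, with probability at least $1-\delta$,*

$$\Big|\sqrt{(\widehat D_K)_+}-\sqrt{D_K}\Big|\le C\left(\frac{(\log K)^{1/4}}{\sqrt P}+\frac{\log K}{\sqrt K}\right).$$

For bounded forecasts and $P\ge K$, all values of $\mathrm{ECE}_K$ above a multiple of $K^{-1/2}\log K$ are therefore detected. By Theorem 1(i), no sample size improves this beyond the order $K^{-1/2}$. We have not determined whether the factor $\log K$ is needed.

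## 5 Conclusion

At one quantile level, uniform power against unrestricted miscalibration is unattainable. Over an interval of levels, under A1 to A3, it is attainable at the nearly parametric rate $(\log P)^{1/4}/\sqrt P$, and this rate is optimal. The gain arises because crossing forecast curves supply the exact ties that a single level lacks.

The theory treats the issued forecasts as stationary, so estimation error from expanding windows would need separate analysis. The finite-sample behaviour of test (4), which may be conservative, also remains to be examined.

# Appendix

Section A proves the identity and the upper bounds, and Section B proves the lower bounds. Constants $C$ and $c$ may change between lines. All $O_{\Pr}$ and $o$ terms are uniform over the stated classes.

## A Proofs of the Identity and the Upper Bounds

We first state two lemmas, which are proved at the end of this section. Throughout, $W$ and $\tilde W$ are independent copies of $W_t$. For an interval $I$, let $\kappa_I$ retain the terms of (2) whose denominator lies in $I$. Put

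$$\phi(W)=\frac1H\sum_h\int_{\mathcal T}\psi_h(\tau)g_h(\tau,q_h(\tau))\,d\tau .$$

For an integrable kernel $a$, write $a^\circ=a-\mathrm E[a\mid W]-\mathrm E[a\mid\tilde W]+\mathrm Ea$.

**Lemma A.1.** *Under A2 and A3:*

*(i) $\mathrm E|\kappa|\le M$, and $\mathrm E[\kappa\mid W]=\phi(W)$ almost surely.*

*(ii) For $0<\eta\le1$ and $\eta<\eta'<\infty$, almost surely,*

$$|\kappa_{(\eta,\infty)}|\le N/\eta,\qquad \mathrm E\big[|\kappa_{(0,\eta]}|\mid W\big]\le2M\eta,$$

$$\mathrm E\big[\kappa_{(\eta,\eta']}^2\mid W\big]\le2MN\log(\eta'/\eta),\qquad \mathrm E\big[\kappa_{(\eta,\infty)}^2\mid W\big]\le2MN\log(e/\eta).$$

*(iii) If $0\le b(W)\le1$, then $\mathrm E[b\phi^2]\le(N+2M)(\mathrm Eb)^{1/2}D$.*

**Lemma A.2.** *Under A1 there are functions $0\le b_j\le1$, with $b_0=1$ and $\mathrm Eb_j(W)\le\beta(j)$ for $j\ge1$, such that $b=\sum_{j\ge0}b_j$ has the following properties.*

*(i) For any finite set of dates $I$ and bounded $F$,*

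$$\mathrm{Var}\Big(\sum_{t\in I}F(W_t)\Big)\le4|I|\,\mathrm E[bF^2].$$

*(ii) Let $a$ be a bounded symmetric kernel with $\mathrm E[a^2\mid W]\le V$, and let $\{\tilde W_t\}$ be an independent copy of the process. Then $\mathrm E[b(W)b(\tilde W)a^2]\le(1+\Gamma)^2V$, and for finite sets $I,\tilde I$,*

$$\mathrm E\Big(\sum_{s\in I}\sum_{t\in\tilde I}a^\circ(W_s,\tilde W_t)\Big)^2\le16|I||\tilde I|(1+\Gamma)^2V.$$

*The bounds also hold when the dates are grouped into blocks that are made independent.*

We also use the coupling lemma of Berbee (1979). Consider blocks of a $\beta$-mixing sequence in a Polish space, separated by at least $\ell$ dates. They can be replaced by independent blocks with the same individual laws, and the probability of any change is at most $\beta(\ell)$ times the number of gaps.

**Proof of Theorem 2.** By Lemma A.1(i), $\mathrm E\kappa=\mathrm E\phi$. Conditioning on $q_h(\tau)$ gives

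$$\mathrm E[\psi_h(\tau)g_h(\tau,q_h(\tau))]=\int g_h(\tau,v)^2dv.$$

Hence $\mathrm E\phi=D$. ∎

**Proof of Theorem 3.** Make the two samples in (3) independent. Since $\beta$ is non-increasing, this costs probability at most $\beta(m)\le\Gamma^2/m^2$. Decompose

$$\kappa=D+(\phi(W)-D)+(\phi(\tilde W)-D)+\kappa^\circ_{(1/P,\infty)}+\kappa^\circ_{(0,1/P]}.\tag{A.1}$$

Applying Lemma A.1(iii) to each $b_j$ gives $\mathrm E[b\phi^2]\le(N+2M)(1+\Gamma)D$. By Lemma A.2(i), the average of each linear term in (A.1) therefore has variance at most $CD/P$.

By Lemmas A.1(ii) and A.2(ii), the average of the fourth term has second moment at most $C\log P/P^2$. The average of the fifth has absolute mean at most $8M/P$. The inequalities of Chebyshev and Markov give the first bound.

For the second bound, there are two cases. If $\sqrt D\le r_P$, the first bound gives $\widehat D_+\le Cr_P^2$. Otherwise,

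$$\Big|\sqrt{\widehat D_+}-\sqrt D\Big|\le\frac{|\widehat D-D|}{\sqrt D}\le Cr_P .$$

The statement about the test follows directly. ∎

**Proof of Theorem 4.** Since $2J\beta(\ell)\to0$, we may take the blocks to be i.i.d. Write $a_P=P\sqrt{\log P}$ and $z=\Phi^{-1}(1-\alpha)>0$, and let $\|\cdot\|$ be the Euclidean norm over $j$.

*Size.* Under $H_0$ we have $\phi=0$, so $\kappa=\kappa^\circ$. Fix $\gamma\in(0,1/2)$ and write $S_j=S_j^{(1)}+S_j^{(2)}+S_j^{(3)}$, using the kernels

$$\kappa^\circ_{(P^{\gamma-1},\infty)},\qquad\kappa^\circ_{(1/P,\,P^{\gamma-1}]},\qquad\kappa^\circ_{(0,1/P]}.$$

Let $\mathcal G$ be generated by the first $J$ blocks. Given $\mathcal G$, each of the three sequences is i.i.d. in $j$ with mean zero. The lemmas yield

$$\mathrm E\Big(\sum_jS_j^{(2)}\Big)^2=\mathrm E\|S^{(2)}\|^2\le C\gamma a_P^2,\qquad \mathrm E\sum_j|S_j^{(3)}|\le CP=o(a_P).$$

Outside an event of probability $C\gamma/\lambda^2+o(1)$, rejection therefore implies

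$$\sum_jS_j^{(1)}>z\|S^{(1)}\|+\lambda a_P/2.\tag{A.2}$$

Define

$$v^2=J\,\mathrm E[(S_1^{(1)})^2\mid\mathcal G],\qquad Q=J\,\mathrm E[(S_1^{(1)})^4\mid\mathcal G].$$

Given block $J+1$, the variable $S_1^{(1)}$ is a sum of $J$ i.i.d. centred terms, one for each early block. Each term adds up $n^2$ kernel values. By Lemma A.1(ii), it is bounded by $4Nn^2P^{1-\gamma}$ and has conditional second moment at most $Cn^4\log P$. Expanding the fourth power, and recalling that $n=O((\log P)^4)$,

$$\mathrm EQ\le Cn^8\big(J^2P^{2-2\gamma}\log P+J^3(\log P)^2\big)=o(a_P^4).$$

On $\{v^2\le\gamma a_P^2\}$, Chebyshev's inequality bounds the conditional probability of (A.2) by $4\gamma/\lambda^2$.

On the complement, $Q/v^4\le Q/(\gamma^2a_P^4)=o_{\Pr}(1)$. The Berry-Esseen theorem puts the conditional law of $\sum_jS_j^{(1)}/v$ within Kolmogorov distance $C\sqrt Q/v^2$ of the standard normal. Also, $\|S^{(1)}\|^2/v^2$ has conditional mean one and conditional variance at most $Q/v^4$. On this event, the conditional probability of (A.2) is thus at most $\alpha+o_{\Pr}(1)$.

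The limiting size is therefore at most $\alpha+C\gamma/\lambda^2$. Now let $\gamma\downarrow0$.

*Power.* Put $\bar m=Jn$, so that $\bar m/P\to1/2$. Apply (A.1) and the moment bounds from the proof of Theorem 3, first to the total and then to each $S_j$. This gives

$$\sum_jS_j=\bar m^2D+O_{\Pr}\big(P^{3/2}\sqrt D+a_P\big),\qquad \|S\|\le\frac{\bar m^2D}{\sqrt J}+O_{\Pr}\big(P^{3/2}\sqrt D+a_P\big).$$

If $\sqrt D\ge Cr_P$, then $P^2D\ge C^2a_P$ and $P^{3/2}\sqrt D=o(P^2D)$. Since $J\to\infty$, (4) holds with limiting probability at least $1-\delta$ once $C$ is large. ∎

**Proof of Corollary 1.** Parts (i) and (iii) follow from Theorem 3 and (1). Tick loss is convex in the forecast, with subgradient $\psi_h(\tau)$. The expected gain at $(\tau,h)$ is thus at most

$$-\mathrm E[d_h\psi_h]\le\|d_h\|_\infty\,\mathrm E|c_h(\tau,q_h(\tau))|.$$

Integrating and averaging gives (ii). ∎

**Proof of Theorem 6.** We work at one horizon, since all bounds pass to the average over $h$ by convexity. Write $q_k,\psi_k,z_k,g_k$ for the quantities at $\tau_k$. Let $\Pi$ average a function over each bin $[i/K,(i+1)/K)$. Then

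$$D^\Pi:=\mathrm E\kappa_K=\frac1K\sum_k\|\Pi g_k\|_2^2 .$$

*Sampling error.* By A4, $|z_k-z_j|\ge c|k-j|/K$. Hence $q_k$ has density at most $C$, and $(q_k,q_j)$ has density at most $CK/|k-j|$. It follows that

$$\mathrm E[\kappa_K^2\mid W]\le\sum_k\frac CK+\sum_{j\ne k}\frac C{K|k-j|}\le C\log K=:V .$$

We can write $\kappa_K=\langle\Psi(W),\Psi(\tilde W)\rangle$, where $\Psi$ lists the hits multiplied by the bin indicators. The linear term is $\phi_K=\langle\Psi,\mathrm E\Psi\rangle$, and $\|\mathrm E\Psi\|^2=D^\Pi$. With $b$ from Lemma A.2, the Hilbert-Schmidt norm gives

$$\mathrm E[b\phi_K^2]\le\|\mathrm E[b\,\Psi\otimes\Psi]\|_{\mathrm{HS}}\,D^\Pi=\big(\mathrm E[b(W)b(\tilde W)\kappa_K^2]\big)^{1/2}D^\Pi\le C\sqrt V\,D^\Pi .$$

The argument for Theorem 3, without truncation, now gives

$$\Big|\sqrt{(\widehat D_K)_+}-\sqrt{D^\Pi}\Big|\le CV^{1/4}/\sqrt P$$

with the required probability.

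*Binning error.* Put $e_k=g_k-\Pi g_k$ and $R^2=\sum_k\|e_k\|_2^2<\infty$. Then $D_K-D^\Pi=R^2/K$, so it suffices to prove $R\le C\log K$.

Let $T_j=\sum_{k\ge j}e_k(q_k)$. Monotonicity of the forecast curve gives $|\psi_1|+\sum_{k\ge2}|\psi_k-\psi_{k-1}|\le2$. Summing by parts,

$$R^2=\sum_k\int g_ke_k=\mathrm E\sum_k\psi_ke_k(q_k)\le2\,\mathrm E\max_j|T_j|.\tag{A.3}$$

Each $e_k$ integrates to zero on every bin, so it has an antiderivative $E_k$ with $\|E_k\|_2\le\|e_k\|_2/K$. Moreover,

$$\int e_k(x+u)e_j(x)\,dx=-\frac{d^2}{du^2}\int E_k(x+u)E_j(x)\,dx .$$

Choose a smooth, compactly supported $w\ge1_{[0,\bar\sigma]}$. For $j\neq k$, two integrations by parts in $\sigma$ give

$$\Big|\iint w(\sigma)e_k(\mu+\sigma z_k)e_j(\mu+\sigma z_j)\,d\mu\,d\sigma\Big|\le\frac{\|w''\|_1\|E_k\|_2\|E_j\|_2}{(z_k-z_j)^2}\le\frac{C\|e_k\|_2\|e_j\|_2}{(k-j)^2}.$$

The density of $(\mu,\sigma)$ is at most $Mw(\sigma)$. Bounding it in this way and then expanding the square, we obtain for every index set $A$

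$$\mathrm E\Big(\sum_{k\in A}e_k(q_k)\Big)^2\le C\sum_{k\in A}\|e_k\|_2^2 .$$

We finish with the Rademacher-Menshov argument. Each $T_j$ is a sum over dyadic index blocks, with at most one block of each length. There are at most $1+\lceil\log_2K\rceil$ lengths, so the Cauchy-Schwarz inequality gives $\mathrm E\max_jT_j^2\le C(\log K)^2R^2$. By (A.3), $R\le C\log K$. ∎

**Proof of Lemma A.1.** Each claim passes to the average over $h$ by linearity or convexity. We therefore treat one horizon and drop its index. Put $\Delta=\tilde q-q$.

The function $\psi$ has at most one jump, whose location is determined by $W$. The same holds for $\tilde\psi$ and $\tilde W$. By independence and A3, almost surely $\Delta$ is non-zero at both jump points and both endpoints of $\mathcal T$. We condition on a value of $W$ for which this event has probability one.

Let $F$ be bounded, continuous and zero on some interval $[-\eta_0,\eta_0]$ with $\eta_0>0$. Define

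$$Z_F(u)=\sum_{\tau:\,\Delta(\tau)=u,\ \Delta'(\tau)\neq0}\psi(\tau)\tilde\psi(\tau)\frac{F(\Delta'(\tau))}{|\Delta'(\tau)|}.$$

By A2, $|Z_F|\le N\|F\|_\infty/\eta_0$.

The function $Z_F$ is almost surely continuous at zero. Indeed, each of the finitely many zeros of $\Delta$ with $\Delta'\ne0$ has an open neighbourhood on which $\Delta$ is a $C^1$ diffeomorphism and both hits are continuous. Outside these neighbourhoods, the compact set $\{|\Delta'|\ge\eta_0\}$ contains no zero of $\Delta$. It therefore contributes nothing for small $u$.

Let $\chi_\varepsilon=1_{[-\varepsilon,\varepsilon]}/(2\varepsilon)$. A change of variables gives

$$\int Z_F(u)\chi_\varepsilon(u)\,du=\int_{\mathcal T}\psi\tilde\psi\,F(\Delta')\chi_\varepsilon(\Delta)\,d\tau .$$

By bounded convergence,

$$\mathrm E[Z_F(0)\mid W]=\lim_{\varepsilon\downarrow0}\int_{\mathcal T}\mathrm E\big[\psi\tilde\psi\,F(\Delta')\chi_\varepsilon(\Delta)\mid W\big]\,d\tau .\tag{A.4}$$

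The same argument applies if $\psi$ and $\tilde\psi$ are replaced by bounded variables $a(W)$ and $a(\tilde W)$ that do not depend on $\tau$.

*(ii)* Define a measure on $\mathbb R\setminus\{0\}$ by

$$\nu(A)=\mathrm E\Big[\sum_{\tau\in\mathcal X}\frac{1\{\Delta'(\tau)\in A\}}{|\Delta'(\tau)|}\ \Big|\ W\Big].$$

Use (A.4) with $a=1$ and $F\ge0$. The two density bounds in A3 give

$$\int F\,d\nu\le M\int F(x)\,dx,\qquad\int F\,d\nu\le M\|F\|_\infty.$$

Thus $\nu$ has a Lebesgue density bounded by $M$ and total mass at most $M$. This proves $\mathrm E|\kappa|\le M$ and the bound for $\kappa_{(0,\eta]}$. Since there are at most $N$ crossings, the uniform bound is immediate, and

$$\mathrm E[\kappa_I^2\mid W]\le N\int_{|x|\in I}|x|^{-1}\nu(dx).$$

Both second-moment bounds follow. For the unbounded interval, use the total mass on $|x|>1$.

*(i)* Choose $F$ as above with $0\le F\le1$ and $F=1$ outside $[-\eta,\eta]$. The left side of (A.4) is then within $2M\eta$ of $\mathrm E[\kappa\mid W]$. By A3, replacing $F$ with $1$ on the right changes the integral by at most $2M\eta$, for every $\varepsilon$. After this replacement the integral equals

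$$\int_{\mathcal T}\psi(\tau)\,\big(\chi_\varepsilon*g(\tau,\cdot)\big)(q(\tau))\,d\tau .$$

Its $L^1$ distance from $\phi(W)$ is at most

$$M\int_{\mathcal T}\|\chi_\varepsilon*g(\tau,\cdot)-g(\tau,\cdot)\|_1\,d\tau.$$

This tends to zero by dominated convergence, since $\|g(\tau,\cdot)\|_1\le1$. Letting $\eta\downarrow0$ proves (i).

*(iii)* Let $\bar\kappa=\sum_{\tau\in\mathcal X}1/|\Delta'(\tau)|$ and $a=b|\phi|$, which is bounded by $M$. Let $a_\tau(v)$ be the density of the measure $\mathrm E[a\,1\{q(\tau)\in dv\}]$. The proof of (i), with $a$ in place of $\psi$, gives

$$\mathrm E[a(W)a(\tilde W)\bar\kappa]=\iint a_\tau(v)^2\,dv\,d\tau .$$

Write $Y=\mathrm E[b\phi^2]=\mathrm E[a|\phi|]$. By the definition of $\phi$ and the Cauchy-Schwarz inequality,

$$Y\le\iint a_\tau(v)|g(\tau,v)|\,dv\,d\tau\le\sqrt D\,\big(\mathrm E[a(W)a(\tilde W)\bar\kappa]\big)^{1/2}.$$

Now use $2|\phi(W)\phi(\tilde W)|\le\phi(W)^2+\phi(\tilde W)^2$ and symmetry, and split the crossings at $|\Delta'|=\eta$. This gives

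$$\mathrm E[a(W)a(\tilde W)\bar\kappa]\le\mathrm E\big[b\phi^2\,\mathrm E[b(\tilde W)\bar\kappa\mid W]\big]\le Y\Big(\frac{N\,\mathrm Eb}\eta+2M\eta\Big).$$

Taking $\eta=(\mathrm Eb)^{1/2}$ proves the claim, the case $Y=0$ being trivial. ∎

**Proof of Lemma A.2.** Part (i) is due to Viennet (1997), and we include the short argument.

Let $\pi$ be the law of $W_0$, and let $\nu_j$ be the law of $(W_0,W_j)$ minus $\pi\otimes\pi$. The measure $|\nu_j|$ has mass at most $2\beta(j)$, and each of its marginals is at most $2\pi$. Write the sum of the two marginals as $4b_j\,d\pi$. Then $0\le b_j\le1$, $\mathrm Eb_j\le\beta(j)$ and

$$|\mathrm{Cov}(F(W_0),F(W_j))|\le\frac12\int\big(F(w)^2+F(w')^2\big)\,d|\nu_j|=2\,\mathrm E[b_jF^2].$$

Summing covariances proves (i). Making blocks independent only sets some covariances to zero.

For (ii), Minkowski's inequality gives $(\mathrm Eb^2)^{1/2}\le1+\Gamma$. By symmetry,

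$$\mathrm E[b(W)b(\tilde W)a^2]\le\mathrm E[b(W)^2a^2]\le(1+\Gamma)^2V.$$

Given the first process, the double sum is the centred sum over $t\in\tilde I$ of $G(\tilde W_t)$, where

$$G(w)=\sum_{s\in I}\big(a(W_s,w)-\mathrm E\,a(W,w)\big).$$

Apply (i) to the second process, and then to $G(w)$ for each fixed $w$. The second moment is at most $16|I||\tilde I|\,\mathrm E[b(W)b(\tilde W)a^2]$, as required. ∎

## B Proofs of the Lower Bounds

For measurable $G(q)$ with $|G|\le1$, define $\Pr_G\in\mathcal I(\Lambda)$ by $y=q(U)$, where $U$ has conditional density $1+G(q)(1-2u)$ on $(0,1)$. Then

$$\mathrm E_G[\psi(\tau)\mid q]=\tau(1-\tau)G(q).\tag{B.1}$$

We draw $G$ at random and write $\overline{\Pr}$ for the resulting mixture law of the sample. Suppose $G$ lies in a set $\mathcal A$ with probability at least $1-\varepsilon$. Averaging the power shows that any test with rejection probability at most $\alpha$ under $\Pr_0$ satisfies

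$$\inf_{G\in\mathcal A}\Pr\nolimits_G(\text{reject})\le\frac{\alpha+\mathrm{TV}(\overline{\Pr},\Pr_0)}{1-\varepsilon}.\tag{B.2}$$

We also use the Khintchine inequality $\mathrm E|\sum_i a_i\xi_i|\ge(\sum_ia_i^2/3)^{1/2}$ for independent fair signs $\xi_i$.

**Proof of Theorem 1.** *(i)* For each $k$, partition the line into $n$ cells of equal probability under the law of $q(\tau_k)$. Give every level-cell pair an independent fair sign. Let $s_k(q)$ be the sign of the cell containing $q(\tau_k)$, and set $G=\mathrm{sign}(\sum_ks_k)$, with $\mathrm{sign}(0)=0$.

Suppose no two sampled curves share a cell at any level. Given the curves, the $G(q_t)$ are then independent with mean zero, so the mixture likelihood ratio equals one. The curves have the same law under $\overline{\Pr}$ and $\Pr_0$, and hence $\mathrm{TV}(\overline{\Pr},\Pr_0)\le KP^2/n$.

For fixed signs, $s_k$ is a function of $q(\tau_k)$. By (B.1),

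$$\mathrm{ECE}_K\ge\frac\omega K\sum_k\mathrm E_q[Gs_k]=\frac\omega K\,Y,\qquad Y=\mathrm E_q\Big|\sum_ks_k(q)\Big| .$$

Over the signs, $Y$ has mean at least $\sqrt{K/3}$. Its variance is at most $K$ times the probability that two independent curves share a cell, and so at most $K^2/n$. Thus $Y\ge\sqrt K/2$ with probability tending to one as $n\to\infty$. Apply (B.2).

*(ii)* Partition the range of the scalar into $n$ equally likely cells, and let $G$ be an independent fair sign on each. Every $q(\tau)$ determines $G$, so (B.1) gives $|c_h(\tau,\cdot)|=\tau(1-\tau)$. The total variation distance is at most $P^2/n$, and (B.2) applies. ∎

**Proof of Theorem 5.** An affine change of units leaves ECE unchanged and multiplies $D$ by a constant. We may therefore take the square to be $[0,1]\times[\sigma_0,\sigma_0+1]$. Suppose first that $(\mu,\sigma)$ is uniform on it.

*Construction.* Put $n=\lfloor\frac12\log_2P\rfloor$. For each dyadic subsquare $A$ of side $2^{-l}$, $1\le l\le n$, let $e_A$ equal $2^l$ on the half with smaller $\mu$, $-2^l$ on the other half, and zero elsewhere. These functions are orthonormal. For $\gamma>0$ and independent fair signs $\xi_A$, set

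$$G=\sum_A\theta_A\xi_Ae_A,\qquad\theta_A^2=\frac{\gamma\,2^{-l}}{P\sqrt n},\qquad s^2=\frac{\gamma\sqrt n}P .$$

Then $|G|\le4\sqrt\gamma\,P^{-1/4}\le1$ for large $P$. Also, $\sum_A\theta_A^4=\gamma^2/P^2$.

*Distance from the null.* Let $G'$ be an independent copy of $G$. Since $\int_0^1(1-2u)^2du=1/3$,

$$1+\chi^2(\overline{\Pr},\Pr\nolimits_0)=\mathrm E\Big(1+\frac{\langle G,G'\rangle}3\Big)^P\le\prod_A\cosh\Big(\frac{P\theta_A^2}3\Big)\le e^{\gamma^2/18}.$$

Fix $\gamma$ small enough that $\mathrm{TV}(\overline{\Pr},\Pr_0)\le\delta/2$.

*Size of the calibration error.* By (B.1),

$$g(\tau,v)=\tau(1-\tau)\sum_A\theta_A\xi_AR_A(\tau,v),\qquad R_A(\tau,v)=\int e_A(v-\sigma z(\tau),\sigma)\,d\sigma .$$

Put $V(\tau,v)=\sum_A\theta_A^2R_A(\tau,v)^2$. We have $|R_A|\le1$. Since $z$ is bounded on $\mathcal T$, the line $\mu+\sigma z(\tau)=v$ meets at most $C2^l$ squares of side $2^{-l}$. Hence $V\le Cs^2$.

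By scaling and translation,

$$\int R_A(\tau,v)^2dv=2^{-l}\int R(\tau,v)^2dv,$$

where $R$ is the corresponding function for $[0,1]^2$ with $l=0$. This $R$ is supported in a fixed bounded interval and satisfies $\int vR(\tau,v)\,dv=-1/4$. So $\int R^2dv\ge c$ uniformly on $\mathcal T$. Summing over the $4^l$ squares at each scale gives $\int V\,dv\ge cs^2$.

Khintchine's inequality and the bound $\sqrt V\ge V/(Cs)$ now yield

$$\mathrm E_\xi[\mathrm{ECE}]\ge\frac{\omega}{\sqrt3}\iint\sqrt V\,dv\,d\tau\ge cs .$$

Flipping $\xi_A$ changes ECE by at most $\theta_A\|e_A\|_1=\theta_A2^{-l}$. By the Efron-Stein inequality,

$$\mathrm{Var}_\xi(\mathrm{ECE})\le\sum_A\theta_A^24^{-l}\le\frac{\gamma}{P\sqrt n}=\frac{s^2}n .$$

Thus $\mathrm{ECE}\ge cs/2$ with probability $1-O(1/n)$. As $g$ is supported in a fixed bounded set, the Cauchy-Schwarz inequality gives $\sqrt D\ge c's$ on the same event. Since $s$ is of order $r_P$, (B.2) proves the claim for the uniform design.

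*General design.* The law of $(\mu,\sigma)$ is a mixture of the uniform law on the square, with some weight $p>0$, and a remainder. Perturb only the uniform component. This multiplies $g$ by $p$. Under both hypotheses, the new sample arises from the uniform-design sample by independently replacing each observation, with probability $1-p$, by a draw from one fixed law. This cannot increase total variation, so (B.2) applies again. ∎
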